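\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the Precision--Redundancy Relation for Cascades of Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A source over a finite alphabet can be encoded by a cascade (a binary
tree) of binary coders, each using a rational probability with
denominator at most $2^W$. We study the redundancy $R$ caused by this
restriction when the tree may be fitted to the source and the coders
are otherwise ideal. We prove that every source with largest
probability $p_{\max}$ has a cascade with
\begin{equation*}
R \le C\, p_{\max}^{1-\varepsilon}\, 2^{-W} + C \exp\left(-2^{cW}\right),
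\end{equation*}
where $c,C>0$ depend only on $\varepsilon\in(0,1)$. In the worst case
the first term is optimal apart from $\varepsilon$. As $R\to0$, the
least width that serves all sources with $p_{\max}\le R^a$ is
$(1-a+o(1))\log_2(1/R)$ for fixed $0\le a\le1$, and
$\Theta(\log\log(1/R))$ for fixed $a>1$. For any fixed memoryless
source, blocks of $O(\log(1/R))$ symbols likewise bring the width down
to $O(\log\log(1/R))$. The main tool is a theorem on approximation of
real numbers by short products of fractions with small denominators.
\end{abstract}

\section{Introduction}
A code designed for probabilities $\hat p$ and applied to a source with
probabilities $p$ has redundancy $D(p\,\|\,\hat p)$, even if everything
else in it is ideal. The arithmetic of a machine restricts the choice
of $\hat p$, and so it limits the attainable redundancy.

The best understood restriction is that of prefix codes. Here the
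letters are the leaves of a binary tree, and every branch has
probability $1/2$. Gallager~\cite{Gallager} showed that the best tree
has redundancy at most $p_{\max}+0.0861$ bits, where $p_{\max}$ is the
largest probability of a letter. A constant term is unavoidable, as
uniform sources on $3\cdot2^k$ letters show. For the same reason,
Huffman codes on blocks of $n$ symbols typically have redundancy of
order $1/n$ per symbol~\cite{Szpankowski}.

Reznik~\cite{Reznik} studied tables of fractions $\hat p_i=f_i/t$ with a
common denominator $t\le2^W$. For $m$ letters and redundancy $R$ he
obtained bounds of the form $W\lesssim\eta\log_2(m/R)$, with $\eta=1$ in
general and smaller $\eta$ for denominators supplied by Diophantine
approximation. The best table for a given $t$ can now be found in linear
time~\cite{Szewczyk}. With a non-uniform number format, Adler, Tang and
Polyanskiy~\cite{ATP} obtained $R=O(4^{-W}\log^2m)$. Bounds on the total
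size of a description of $\hat p$ are given
in~\cite{Gagie,Tang,Compton}. The widths guaranteed by
\cite{Reznik,ATP} grow in proportion to $\log(1/R)$, and they increase
with the alphabet.

In his conclusions, Reznik suggested that a cascade of codes over small
alphabets might help when registers are short. Cascades of binary coders
are also common in practice~\cite{CABAC}. They contain Huffman codes as
the case $W=1$, and for larger $W$ they leave the designer free to
choose both the tree and the fractions. We ask two questions:
\begin{itemize}
\item {\em What replaces Gallager's bound when the branches of the tree
may carry $W$-bit probabilities?}
\item {\em How must $W$ grow as the target redundancy of such a cascade
tends to zero?}
\end{itemize}

We show that, in the worst case, the ratio $m/R$ in Reznik's relation is
replaced to first order by $p_{\max}/R$. Thus a source that is spread
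over many letters needs {\em shorter\/} probabilities. Once $p_{\max}$
is polynomially smaller than $R$, the term of order $\log(1/R)$
disappears, and $O(\log\log(1/R))$ bits suffice.

As in~\cite{Reznik}, we count only the loss caused by the probabilities.
The internal arithmetic of the binary coders is taken to be exact. The
tree depends on the source, and its description is not part of $W$.

Section~2 contains the definitions and results, and Section~3 discusses
their scope. The proofs, and the known facts that they use, are in
Appendix~A.

\section{Definitions and Main Results}
A {\em source\/} is a vector $p=(p_1,\ldots,p_m)$ of positive
probabilities, and $p_{\max}=\max_ip_i$. Throughout, $W\ge1$ is an
integer and $T=2^W$. A {\em proper fraction\/} is a number $f/t$ with
integers $0<f<t$.

A {\em $W$-bit cascade\/} is a finite binary tree in which the two
branches of each internal node carry proper fractions $f/t$ and $1-f/t$,
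with $t\le T$. The denominator may vary from node to node. In a cascade
for $p$, the leaves correspond one-to-one to the letters, in any order.
Letter $i$ is then encoded with probability $\hat p_i$, the product of
the fractions on the path to its leaf. We write
\begin{equation}
R_W(p)=\min D(p\,\|\,\hat p)=\min\sum_{i=1}^mp_i\ln\frac{p_i}{\hat p_i}\,,
\end{equation}
where the minimum is over all $W$-bit cascades for $p$. Redundancy is
measured in nats. For $0<\mu\le1$, let
\begin{equation}
\rho_W(\mu)=\sup\left\{R_W(p):\ p_{\max}\le\mu\right\},
\end{equation}
with no restriction on the number of letters.

\subsection{Upper Bounds for Redundancy}
Rounding the branch probabilities of the Huffman tree already gives a
bound that does not depend on the alphabet.
\begin{lemma}\label{lem:huffman}
For every source $p$ and every $W$, we have $R_W(p)\le2/T$.
\end{lemma}

Our main result shows that other trees can guarantee much more.
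\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ such that,
for every source $p$ and every $W$,
\begin{equation}
R_W(p)\le C\,\frac{p_{\max}^{1-\varepsilon}}{T}+C\exp\left(-T^c\right).
\label{eq:main}
\end{equation}
\end{theorem}
The two terms correspond to those in Gallager's bound. His constant has
become doubly exponentially small in $W$.

To obtain errors far below $1/T$, we reverse the usual order of design.
We choose the fractions first, and then fill the branches with letters
whose total probabilities match them. The arithmetic fact that makes
this possible is the following.
\begin{theorem}\label{thm:products}
For every integer $B\ge1$ there is an integer $A\ge B+2$ such that the
following holds for all sufficiently large integers $K$. For every
$x\in[e^{-K},\,1-K^{-B}]$ there is a product $\Pi$ of at most $K^4$
proper fractions, with denominators at most $K^A$, such that
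\begin{equation}
x\le\Pi\le\left(1+e^{-K}\right)x\,.
\end{equation}
\end{theorem}
Thus a short path of $O(\log K)$-bit fractions can reach a prescribed
probability with exponential accuracy.

Such a path leaves side branches, which must also be filled. We
therefore collect the letters into a few large groups whose internal
distributions need almost no rounding, build a path for each group, and
repeat the construction in the side branches. The probability left
unassigned decreases much faster than the number of side branches grows.
This is because the exponent $4$ in Theorem~\ref{thm:products} does not
depend on $B$.

\subsection{Lower Bounds for Redundancy}
Let $\pi(T)$ denote the number of primes not exceeding $T$.
\begin{theorem}\label{thm:lower}
For every $\mu\in(0,1]$ and every $W$,
\begin{equation}
\rho_W(\mu)\ge\max\left\{\frac{\mu}{2T}\,,\
\frac1{100}\left(2T^2\ln\frac{16}{\mu}\right)^{-2\pi(T)}\right\}.
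\label{eq:lower}
\end{equation}
\end{theorem}
The first bound matches the first term of (\ref{eq:main}) apart from
$\varepsilon$. The second is $\exp(-O(T))$ when $\ln(1/\mu)$ is bounded
by a fixed power of $T$. In that range, decay faster than doubly
exponential in $W$ is impossible.

\subsection{Precision (and Block Size) vs Redundancy}
Let $W^*(\mu,R)$ be the least $W$ with $\rho_W(\mu)\le R$.
\begin{corollary}\label{cor:width}
Fix $a\ge0$ and let $R\to0$. If $a\le1$, then
\begin{equation}
W^*(R^a,R)=(1-a+o(1))\log_2\frac1R\,.
\end{equation}
If $a>1$, then, with constants depending on $a$,
\begin{equation}
\log_2\ln\frac1R-O(1)\le W^*(R^a,R)\le O\left(\log\log\frac1R\right).
\end{equation}
\end{corollary}
So the coefficient of $\log_2(1/R)$ is exactly $\max\{1-a,0\}$, and the
transition is at $p_{\max}=R^{1+o(1)}$.

Any memoryless source with at least two letters can be moved past this
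transition by encoding blocks. Write $p^n$ for the distribution of $n$
independent symbols. The redundancy per symbol is then $R_W(p^n)/n$.
\begin{corollary}\label{cor:blocks}
Fix $m\ge2$ and let $R\to0$.
\begin{enumerate}
\item For every $m$-ary source $p$, redundancy at most $R$ per symbol is
attained with $n=O(\log(1/R))$ and $W=O(\log\log(1/R))$.
\item For Lebesgue almost every $m$-ary source $p$ and every fixed
$b>0$, redundancy at most $R$ per symbol with $n\le(\ln(1/R))^b$
requires $W\ge\log_2\ln(1/R)-O(1)$.
\end{enumerate}
The implied constants may depend on $p$ and $b$.
\end{corollary}

\section{Conclusions}
Cascades do reduce the required precision, as Reznik suggested, and the
reduction can be exponential. In the worst case, the width is governed
to first order by $p_{\max}/R$. For block codes, Theorem~\ref{thm:main}
shows that probabilities of $O(\log n)$ bits give redundancy
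exponentially small in $n$, where one-bit probabilities typically give
order $1/n$.

These results concern the width of individual probabilities. They do not
reduce total memory, since a labelled tree may take of order $m\log m$
bits to describe. Our constants are large, and we make no claim about
the time needed to find the cascade.

We have not determined whether $\varepsilon$ can be removed from
(\ref{eq:main}), the best coefficient of $\log\log(1/R)$, or the
behavior of $\rho_W(\mu)$ for fixed $W\ge2$ as $\mu\to0$. The
construction uses the freedom to vary denominators, and it does not
cover coders in which they must be powers of two.

\appendix
\section{Proofs}

\subsection{Elementary Estimates and Proof of Lemma~\ref{lem:huffman}}
It is convenient to use unnormalized weights. For a list $a$ of positive
numbers with sum $|a|$, put $\Delta(a)=|a|\,R_W(a/|a|)$. A list of
length one has $\Delta=0$. If the root of a cascade is given a positive
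weight, every node receives this weight times the product of the
fractions above it. Let
\begin{equation}
d(x,y)=x\ln\frac xy-x+y\,,\qquad 0\le d(x,y)\le\frac{(x-y)^2}{y}\,.
\label{eq:chi}
\end{equation}
For positive lists $a,y$ of the same length,
\begin{equation*}
\sum_id(a_i,y_i)=|a|\,D\left(\frac a{|a|}\,\Big\|\,\frac y{|y|}\right)+d(|a|,|y|)\,.
\end{equation*}
Suppose that a cascade, with any root weight, has leaf weights $x_j$,
and that $a$ is partitioned into nonempty lists $G_j$, one for each
leaf. Attach an optimal cascade for $G_j$ to leaf $j$. The identity
above gives
\begin{equation}
\Delta(a)\le\sum_jd(|G_j|,x_j)+\sum_j\Delta(G_j)\,.\label{eq:chain}
\end{equation}

Consider two weights $x\le y$. Put $\xi=x/(x+y)$ and
$\theta=\lceil T\xi\rceil/T$. Since $T$ is even, $\xi\le\theta\le1/2$.
Hence $(\theta-\xi)/\theta\le1-2\xi$, and
\begin{equation}
\Delta(x,y)\le(x+y)\frac{(\theta-\xi)^2}{\theta(1-\theta)}\le\frac{2(y-x)}T\,.
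\label{eq:pair}
\end{equation}
Now repeatedly merge the two smallest weights, as in Huffman's
algorithm. The successive pairs satisfy
$x_1\le y_1\le x_2\le y_2\le\cdots$, which is the sibling property used
in~\cite{Gallager}. By (\ref{eq:chain}) and (\ref{eq:pair}), the list
$p^{(k)}$ left after $k$ merges satisfies
\begin{equation}
R_W(p)\le\Delta\left(p^{(k)}\right)+\frac2T\sum_{j\le k}(y_j-x_j)
\le\Delta\left(p^{(k)}\right)+\frac{2y_k}T\,.\label{eq:merge}
\end{equation}
Merging to the end proves Lemma~\ref{lem:huffman}.

We also need a bound for $a\in[1,3]^m$. Split the list recursively into
halves whose lengths differ by at most one. At each node $\xi\ge1/7$, so
the middle term of (\ref{eq:pair}) is at most $14(x+y)/T^2$. Therefore
\begin{equation}
\Delta(a)\le\frac{42\,m\lceil\log_2m\rceil}{T^2}\qquad\left(a\in[1,3]^m\right).
\label{eq:balanced}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:products}}
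We use A.~A.~Markov's inequality~\cite[Chapter~5]{BE}.
\begin{fact}\label{fact:markov}
If $P$ is a real polynomial of degree at most $n$, then
$\max_{[0,z]}|P'|\le(2n^2/z)\max_{[0,z]}|P|$ for every $z>0$.
\end{fact}

The next lemma gives solutions of the Prouhet--Tarry--Escott problem
whose order is controlled from both sides. The pigeonhole step is
classical (see~\cite{BI}). The bound from above follows the method of
Borwein, Erd\'elyi and K\'os~\cite{BEK}. We apply both to geometrically
spaced integers, for which they agree within a constant factor.
Solutions of this problem were used in~\cite{CMN} to find neighboring
integers with small prime factors.

\begin{lemma}\label{lem:pte}
There is an integer $k_0\ge1$ such that for every integer $k\ge k_0$
there are sets $U,V\subseteq\{1,\ldots,(2k)^5\}$, of the same size
$n\le4k^2\ln(2k)$, for which
\begin{equation*}
P(z)=\prod_{u\in U}(1+uz)-\prod_{v\in V}(1+vz)
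\end{equation*}
has a zero at $0$ of exact order $r$, with $k\le r<4k$.
\end{lemma}
\begin{proof}
Let $J=2k$, $L=J^5$, $\nu=\lfloor J^2\ln J\rfloor$, and
$x_j=\lceil J^2e^{3j/J^2}\rceil$ for $1\le j\le\nu$. Then $x_j\le L$ and
$x_{j+1}/x_j\ge e^{3/J^2}/(1+J^{-2})\ge e^{2/J^2}$.

The sum of $i$-th powers over a subset of $\{x_1,\ldots,x_\nu\}$ takes
at most $\nu L^i+1\le L^{i+1}$ values. So the sums for $0\le i<k$
jointly take at most $J^{5k(k+1)/2}$ values. As $4\ln2>5/2$, this is
less than $2^\nu$ for large $k$. Take two distinct subsets with the same
sums, and delete their common elements. We obtain disjoint nonempty sets
$U,V$ such that
\begin{equation*}
M_i=\sum_{u\in U}u^i-\sum_{v\in V}v^i
\end{equation*}
vanishes for $0\le i<k$. In particular, they have the same size.

Let $\phi$ be the polynomial of degree $J-1$ defined by
$\phi(\cos^2\theta)=\sin^2(J\theta)/(J^2\sin^2\theta)$, and let
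$\psi(w)=w\phi(w)^2$. Then $\deg\psi=4k-1$ and $\psi(1)=1$. For
$\tau>0$,
\begin{equation*}
0\le\psi(e^{-\tau})\le\frac{e^{-\tau}}{J^4(1-e^{-\tau})^2}\le\frac1{J^4\tau^2}\,.
\end{equation*}
Let $x$ be the largest element of $U\cup V$. In
$\sum_U\psi(u/x)-\sum_V\psi(v/x)$, one term has absolute value $1$. The
others total at most $\sum_{i\ge1}1/(4i^2)<1$ in absolute value. The
expression is therefore nonzero, and so $M_i\ne0$ for some $i<4k$.

Let $r$ be the least such $i$. The logarithm of the ratio of the two
products in $P$ is $\sum_{i\ge1}(-1)^{i-1}M_iz^i/i$, so $P$ vanishes to
exact order $r$.
\end{proof}

Fix $B$. Put $H=4(B+15)$, $A=Hk_0+2H+10$ and $z_1=K^{-B-10}$, and let
$K$ be large.

\medskip\noindent{\bf Claim.} {\em For every
$\delta\in[e^{-K}/3,\,K^{-Hk_0}]$ there are products $\alpha,\beta$,
each of at most $4K^2\ln(2K)$ proper fractions with denominators at most
$K^A$, such that}
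\begin{equation}
\alpha\ge1-K^{-B-2},\qquad0.9\,\delta\le\ln(\alpha/\beta)\le\delta\,.
\label{eq:rung}
\end{equation}

To prove this, take $k=\lfloor\ln(1/\delta)/(H\ln K)\rfloor$. Then
$k_0\le k\le K$ and $K^{-2Hk}\le\delta\le K^{-Hk}$. Take $U,V,n,P,r$
from Lemma~\ref{lem:pte}, and let $L=(2k)^5$. For large $K$ we have
$nL\le K^8$ and $2n^2\le K^5$.

Since $P^{(r)}(0)$ is a nonzero integer, $r$ applications of
Fact~\ref{fact:markov} give
\begin{equation*}
\max_{[0,z_1]}|P|\ge\left(z_1/K^5\right)^{4k}=K^{-Hk}\ge\delta\,.
\end{equation*}
Let $z_*\in(0,z_1]$ be the first point at which $|P|=\delta$. The
coefficient of $z^i$ in $P$ is zero for $i<k$, and is always at most
$(nL)^i$ in absolute value. Thus $\delta\le2(K^8z_*)^k$, which gives
$z_*\ge K^{-2H-9}$.

Put $t=\lceil1/z_*\rceil$, so that $0\le z_*-1/t\le z_*^2$. By
Fact~\ref{fact:markov} on $[0,z_*]$,
\begin{equation*}
\delta\ge|P(1/t)|\ge\left(1-2n^2z_*\right)\delta\ge0.99\,\delta\,.
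\end{equation*}
Both products in $P(1/t)$ lie in $[1,1.01]$, because
$nL/t\le K^{-B-2}$. Their logarithms therefore differ by an amount in
$[0.9\,\delta,\delta]$. Let $\alpha$ be the larger and $\beta$ the
smaller of
\begin{equation*}
\prod_{u\in U}\frac{t+u}{t+L+1}\,,\qquad\prod_{v\in V}\frac{t+v}{t+L+1}\,.
\end{equation*}
Each is at least $1-nL/t$, and $t+L+1\le K^{2H+10}$. This proves the
claim.

\medskip
Apply the claim to $\delta_i=(2/3)^iK^{-Hk_0}$ for $i=0,\ldots,I$, where
$I$ is the first index with $\delta_I\le e^{-K}/2$. There are at most
$3K$ indices. We obtain $\alpha_i,\beta_i$ and
$\gamma_i=\ln(\alpha_i/\beta_i)$, with $\gamma_i<2\gamma_{i+1}$ and
$\Pi_0=\prod_i\alpha_i\ge1-K^{-B}$.

Given $x\in[e^{-K},1-K^{-B}]$, write $x/\Pi_0=2^{-h}y$, with
$1/2<y\le1$ and an integer $0\le h\le2K$. Put $N=K^A$ and start from
\begin{equation*}
\Pi=2^{-h}\,\frac{\lceil Ny\rceil}{N}\,\Pi_0\,,
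\end{equation*}
omitting the middle factor if it equals $1$. Then
$0\le\ln(\Pi/x)\le2/N<\gamma_0$. For $i=0,\ldots,I$ in turn, replace
$\alpha_i$ by $\beta_i$ if the current value of $\ln(\Pi/x)$ is at least
$\gamma_i$. By induction, $0\le\ln(\Pi/x)<\gamma_i$ after step $i$. At
the end, $x\le\Pi\le(1+e^{-K})x$. The number of fractions is at most
$2K+1+12K^3\ln(2K)\le K^4$. \qed

\subsection{Components of the Cascade}
Fix an integer $B\ge10$, and take $A$ from Theorem~\ref{thm:products}.
In this subsection we assume that
\begin{equation}
K=\lceil4\ln m\rceil\,,\qquad N=K^A\le T\le m/2\,,\label{eq:range}
\end{equation}
and that $m$ is sufficiently large in terms of $B$. Put $\sigma=K^{-B}$
and $F=T/2$.

The first lemma plays the role of the converse to Kraft's inequality.
\begin{lemma}\label{lem:plant}
Let $x>0$, $k\ge1$ and $y_1,\ldots,y_k\ge e^{-K}x$, with
$\sum_iy_i\le(1-2\sigma)x$. There is a $W$-bit cascade with root weight
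$x$ that has $k$ designated leaves, of weights in
$[y_i,(1+e^{-K})y_i]$, and at most $kK^4$ other leaves, each of weight
at least $\min_iy_i/N$.
\end{lemma}
\begin{proof}
Since $k\le e^K$, there is a binary tree with $k$ leaves and depth at
most $2K$. Label its leaves by the $y_i$. At an internal node, let $\xi$
be the share of the left subtree in the sum of the labels below the
node. Give the left branch the probability $\lceil(N-2)\xi\rceil/N$. The
two branches then have probabilities at least $(1-2/N)\xi$ and
$(1-2/N)(1-\xi)$.

As $(1-2/N)^{2K}\ge1-\sigma$, the weight $x_i$ of leaf $i$ satisfies
\begin{equation*}
e^{-K}\le\frac{y_i}{x_i}\le\frac{1-2\sigma}{1-\sigma}\le1-\sigma\,.
\end{equation*}
Extend this leaf by a path carrying the fractions that
Theorem~\ref{thm:products} gives for $y_i/x_i$. Each fraction creates
one side leaf. Its parent has weight at least $y_i$, and its branch has
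probability at least $1/N$.
\end{proof}

Call a list $a$ {\em exact\/} if $\Delta(a)=0$.
\begin{lemma}\label{lem:integers}
A list of at most $m$ integers from $\{1,\ldots,F\}$ can be partitioned
into at most $K$ exact lists.
\end{lemma}
\begin{proof}
At stage $j=0,1,\ldots$ we hold exact lists whose sums have the form
$f2^j$, with integers $1\le f\le F$. Initially these are the single
entries. Pair off the lists with odd $f$, setting one aside if their
number is odd. Join each pair $f,f'$ under a node with probability
$f/(f+f')$. Its denominator is at most $T$, so the union is exact. Every
list still held now has the form required at stage $j+1$.

No list is held once $2^j>mF$. Hence at most $1+\log_2(mF)\le K$ lists
are set aside, and they form the partition.
\end{proof}

An integer is {\em $T$-smooth\/} if it has no prime factor above $T$. A
list of $s$ equal weights is exact whenever $s$ is $T$-smooth. Indeed, a
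node can be split into $q\le T$ equal parts with the fractions
$1/q,1/(q-1),\ldots,1/2$, and such splits can be composed. We use the
following bound of Konyagin and Pomerance~\cite{KP}.
\begin{fact}\label{fact:smooth}
If $x\ge4$ and $2\le y\le x$, then at least $x^{1-\ln\ln x/\ln y}$
positive integers up to $x$ are $y$-smooth.
\end{fact}

We now replace nearly equal weights by equal ones. Such grouping is a
known device for large alphabets~\cite{RAE}. Here the sizes and the sums
of the groups must also satisfy arithmetic conditions.
\begin{lemma}\label{lem:round}
Let $a\in[1,3]^m$. There are a set $\Omega$ of at most $m^{2/B}$
positive numbers, a list $\hat a\in[1/2,4]^m$, and a partition of the
letters into {\em packets}, with the following properties.
\begin{enumerate}
\item Each packet has a $T$-smooth size $s\le\sqrt m$. On the packet,
$\hat a$ has the constant value $f\omega/s$, for some
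$\omega\in\Omega$ and $f\in\{1,\ldots,F\}$.
\item We have $|a_i-\hat a_i|\le7/T$ for all $i$, and
$E:=\sum_i(a_i-\hat a_i)^2=O(T^{-1}\ln m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\em Choice of $\Omega$.} Let $S\le\sqrt m$ be a power of two. Since
$T\ge(\ln m)^A$, at least $Sm^{-1/A}$ integers up to $S$ are $T$-smooth.
This follows from Fact~\ref{fact:smooth} if $S>T$, and is trivial
otherwise. Multiplying them by powers of two, we find at least
$Sm^{-1/A}/K$ distinct $T$-smooth integers $s\in(S/2,S]$.

Each such $s$ has at most $\log_2m$ prime factors, and
$K^A/2\le F\le m$. By the prime number theorem, at least $F/K$ primes
$f\in(F/2,F]$ do not divide $s$. We thus have at least
$SFm^{-1/A}/K^2$ distinct reduced fractions $s/f$. Any two of them
differ by at least $1/F^2$.

Call $\omega$ {\em good\/} for letter $i$ at scale $S$ if
$|\omega/a_i-s/f|\le1/(2F^2)$ for one of these fractions. In that case
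\begin{equation}
\left|a_i-\frac{f\omega}s\right|\le\frac{a_if}{2F^2s}\le\frac6{TS}\,.
\label{eq:good}
\end{equation}
The good values lie in $(0,8S/F]$, and they occupy a proportion at least
$g=m^{-1/A}/(8K^2)$ of this interval. Choose $\lceil2g^{-1}\ln m\rceil$
independent uniform points in it. The probability that some letter has
no good point is at most $m\cdot m^{-2}<1$. Fix a successful choice for
each $S$, and let $\Omega$ be the union. It has
$O(m^{1/A}K^4)$ elements, which is at most $m^{2/B}$ for large $m$.

{\em Choice of packets.} Order the letters so that
$a_1\ge\cdots\ge a_m$. If $i$ is the first letter not yet used, let $S$
be the largest power of two such that
\begin{equation}
S\le\sqrt m\,,\qquad i+S-1\le m\,,\qquad a_i-a_{i+S-1}\le\frac1{TS}\,.
\label{eq:scale}
\end{equation}
The value $S=1$ always qualifies. Take $\omega,s,f$ as in
(\ref{eq:good}), and let the next packet be $\{i,\ldots,i+s-1\}$, with
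$\hat a=f\omega/s$ on it. Each of its letters has error at most
$7/(TS)$. Hence $\hat a\in[1/2,4]^m$, and $E\le49\,T^{-2}\sum1/S$, where
the sum is over the packets.

For each packet, $2S$ violates a condition in (\ref{eq:scale}). We
classify packets by the first condition violated. Note that the starting
points of packets of scale $S$ are more than $S/2$ apart.
\begin{itemize}
\item If $2S>\sqrt m$, there is only one possible scale, and it has at
most $2m/S$ packets. They contribute at most $8$ to $\sum1/S$.
\item If $i+2S-1>m$, there are at most four such packets of each scale.
Together they contribute at most $8$.
\item Otherwise $1/S<2T(a_i-a_{i+2S-1})$. For a fixed scale, each
difference $a_j-a_{j+1}$ occurs in at most four of these expressions.
As $a_1-a_m\le2$, the contribution is at most $16T$ per scale.
\end{itemize}
Thus $\sum1/S=O(T\ln m)$, as required.
\end{proof}

The three lemmas combine into one recursive step.
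\begin{lemma}\label{lem:step}
Let $a\in[1,3]^m$ and $\lambda=11/B$. There are at most $m^\lambda$
disjoint nonempty sublists $G_j$ of $a$, containing at most
$m^\lambda\max\{\sqrt m,T\}$ letters in all, such that
\begin{equation*}
\Delta(a)\le\frac{m^\lambda}T+\sum_j\Delta(G_j)\,.
\end{equation*}
\end{lemma}
\begin{proof}
Take $\hat a$, $\Omega$ and the packets from Lemma~\ref{lem:round}. We
grow a cascade with root weight $|\hat a|\in[T,4m]$. Each leaf is either
{\em occupied\/} by one letter or {\em free}. Let $Q$ be the set of
letters not yet placed. We maintain three conditions:
\begin{enumerate}
\item[(a)] $Q$ is a union of packets;
\item[(b)] a leaf occupied by letter $i$ has weight in
$[\hat a_i,(1+e^{-K})\hat a_i]$;
\item[(c)] there is at least one free leaf, and each has weight at least
$T$.
\end{enumerate}
Initially the root is the only leaf, and it is free. Let $\ell$ be the
number of free leaves and $X$ their total weight. Write $a(Q)$ and
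$\hat a(Q)$ for sums over $Q$. By (b), and since $4me^{-K}\le1$,
\begin{equation}
X\le\hat a(Q)\le X+1\,.\label{eq:balance}
\end{equation}

{\em One round.} List the packets of $Q$ so that those with the same
$\omega$ are consecutive. Visit the free leaves in turn. To a leaf of
weight $x$, allot the longest run of the next packets whose total
$\hat a$-weight is at most $(1-2\sigma)x$. By (\ref{eq:balance}) the
packets do not run out. A packet weighs at most $4\sqrt m$, so the run
weighs at least $(1-2\sigma)x-4\sqrt m$.

Cut the runs wherever $\omega$ changes. This gives at most
$\Lambda=\ell+\#\Omega$ parts. Within a part, the packets have weights
$f\omega$ with a common $\omega$, and each packet is exact. By
Lemma~\ref{lem:integers}, the parts split into at most $K\Lambda$ exact
sublists of $\hat a$, each a union of packets. Sublists of weight less
than $TN$ remain in $Q$.

At each free leaf that has sublists of weight at least $TN$, apply
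Lemma~\ref{lem:plant} to their weights. This is allowed because
$e^{-K}x\le1$. Below each designated leaf, attach the exact cascade of
its sublist. The other new leaves are free, and have weight at least
$T$. At least one is created, since $(1+e^{-K})(1-2\sigma)<1$. So
(a)--(c) still hold, and the new values $\Lambda',X'$ satisfy
\begin{equation}
\Lambda'\le(1+K^5)\Lambda\le K^6\Lambda\,,\qquad
X'\le2\sigma X+\left(4\sqrt m+TNK\right)\Lambda\,.\label{eq:round}
\end{equation}

{\em Iteration.} Perform $r=\lceil\ln(4m)/((B-1)\ln K)\rceil$ rounds.
Since $2\sigma\le K^{1-B}$, we have $4m(2\sigma)^r\le1$. Throughout the
rounds, for large $m$,
\begin{equation*}
\Lambda\le K^6(4m)^{6/(B-1)}\cdot2m^{2/B}\le m^{10/B}.
\end{equation*}
Hence at the end $\ell\le m^{10/B}$ and
$X\le1+2(4\sqrt m+TNK)m^{10/B}$. By (\ref{eq:balance}), $Q$ has at most
$2(X+1)\le4X$ letters. As $NK=K^{A+1}=m^{o(1)}$, this is at most
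$m^\lambda\max\{\sqrt m,T\}$.

{\em The remaining letters.} Let $x_1,\ldots,x_\ell$ be the weights of
the free leaves, and put $\kappa=a(Q)/X$. Since $a_i\ge\hat a_i/2$, we
have $\kappa\ge1/2$. List the letters of $Q$ in any order. For each $j$,
cut the list at the last partial sum of their $a$-weights that does not
exceed $\kappa(x_1+\cdots+x_j)$. This partitions $Q$ into lists $G_j$
with $\bigl||G_j|-\kappa x_j\bigr|<3$. They are nonempty, because
$\kappa x_j\ge T/2\ge3$.

By (\ref{eq:balance}) and the Cauchy--Schwarz inequality,
$(a(Q)-X)^2\le8XE+2$. Therefore (\ref{eq:chi}) gives
\begin{equation*}
\sum_jd(|G_j|,x_j)\le\frac{18\,\ell}T+\frac{2(a(Q)-X)^2}X
\le\frac{18\,\ell+4}T+16E\,.
\end{equation*}
By (b) and (\ref{eq:chi}), the occupied leaves contribute
$O(E+me^{-2K})$ to the first sum in (\ref{eq:chain}). That sum is thus
$O((\ell+\ln m)/T)$, which is at most $m^\lambda/T$ for large $m$.
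\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $\varepsilon\le1/2$. Choose $B\ge88/\varepsilon$, so that
$\lambda\le\varepsilon/8$, and let $A$ be as above. We first show that,
for some $C_1=C_1(\varepsilon)\ge1$,
\begin{equation}
\Delta(a)\le\frac{C_1m^\varepsilon}T\qquad\mbox{whenever }
a\in[1,3]^m\mbox{ and }T\ge\lceil4\ln m\rceil^A.\label{eq:core}
\end{equation}

Use induction on $m$, and let $m_0$ be large in terms of $\varepsilon$
only. If $m\le\max\{m_0,2T\}$, then (\ref{eq:core}) follows from
(\ref{eq:balanced}) with a suitable $C_1$. Otherwise
Lemma~\ref{lem:step} applies. If $T\ge\sqrt m$, apply
(\ref{eq:balanced}) to each $G_j$. This gives
\begin{equation*}
\Delta(a)\le\frac{m^\lambda\left(1+42\lceil\log_2m\rceil\right)}T\le\frac{m^\varepsilon}T\,.
\end{equation*}
If $T<\sqrt m$, each $G_j$ has at most $m^{3/4}$ letters. The induction
hypothesis gives
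\begin{equation*}
\Delta(a)\le\frac{m^\lambda+C_1m^{\lambda+3\varepsilon/4}}T
\le\frac{2C_1m^{7\varepsilon/8}}T\le\frac{C_1m^\varepsilon}T\,.
\end{equation*}
This proves (\ref{eq:core}).

Now let $p$ be any source. For $T<2^A$, the theorem follows from
Lemma~\ref{lem:huffman} by increasing $C$. For $T\ge2^A$, put
\begin{equation*}
\mu=\max\left\{p_{\max},\ \exp\left(-T^{1/A}/8\right)\right\}.
\end{equation*}
Merge the two smallest weights of $p$ for as long as the smallest is
below $\mu$. While both are below $\mu$, their sum is below $2\mu$. If
only one is below $\mu$, the sum is below $3\mu$, and this is the last
merge. We end with a list $\mu a$, where $a\in[1,3]^{m'}$ and
$m'\le1/\mu$. By the choice of $\mu$, $\lceil4\ln m'\rceil^A\le T$. So
(\ref{eq:merge}) and (\ref{eq:core}) give
\begin{equation*}
R_W(p)\le\frac{4\mu}T+\mu\,\Delta(a)\le(4+C_1)\frac{\mu^{1-\varepsilon}}T\,.
\end{equation*}
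This implies (\ref{eq:main}), with $c=1/(2A)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put $n=\lceil1/\mu\rceil\le2/\mu$.

For the first bound, take $n$ letters of probability $(1-\tau)/n$ and
one letter of small probability $\tau$. The redundancy of a cascade is
the sum, over its internal nodes, of the source probability of the node
times the binary divergence at that node. The parent of the rare letter
has source probability at least $(1-\tau)/n$, and the branch to the rare
letter carries a fraction at least $1/T$. Hence
\begin{equation*}
\liminf_{\tau\to0}R_W(p)\ge\frac1n\ln\frac T{T-1}\ge\frac\mu{2T}\,.
\end{equation*}

For the second bound, let $h\ge1$, and let $\mathcal P_h$ be the set of
numbers at least $e^{-h}$ that are products of proper fractions with
denominators at most $T$. Such a product has at most $Th$ factors, since
each is at most $e^{-1/T}$. Each factor changes the exponent of a prime
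by at most $W$. As $2W\le T$,
\begin{equation}
\#\mathcal P_h\le(2WTh+1)^{\pi(T)}\le\left(2T^2h\right)^{\pi(T)}.\label{eq:count}
\end{equation}

Take $h=\ln(8n)$, and let $v$ be the right side of (\ref{eq:count}). The
interval $[1/2,1/\sqrt2]$ is longer than $1/5$. So there is
$x\in[1/4,1/2]$ with $|\sqrt x-\sqrt{nq}|\ge1/(10v)$ for all
$q\in\mathcal P_h$. The same inequality holds for all $0<q<1/(8n)$,
because $1/2-1/\sqrt8>1/10$.

Let $p$ have $n$ letters of probability $x/n$ and $n$ letters of
probability $(1-x)/n$. We use the standard inequality
\begin{equation}
D(p\,\|\,\hat p)\ge\sum_i\left(\sqrt{p_i}-\sqrt{\hat p_i}\right)^2.\label{eq:hellinger}
\end{equation}
For every cascade, the first $n$ letters contribute at least
$1/(100v^2)$ to the right side. \qed

\subsection{Proofs of the Corollaries}
Write $u=\ln(1/R)$. For Corollary~\ref{cor:width},
Theorem~\ref{thm:main} shows that it suffices to take
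\begin{equation*}
T\ge\max\left\{2C\,R^{a(1-\varepsilon)-1},\ \left(\ln(2C/R)\right)^{1/c}\right\}.
\end{equation*}
If $a\le1$, let $R\to0$ and then $\varepsilon\to0$. The matching lower
bound $T\ge R^{a-1}/2$ comes from (\ref{eq:lower}).

If $a>1$, choose $\varepsilon$ with $a(1-\varepsilon)>1$. This gives the
upper bound. For the lower bound we may assume $T\le u$. The second
bound in (\ref{eq:lower}) then forces $u=O(\pi(T)\ln u)$. Since
$\pi(T)=O(T/\ln T)$, it follows that $u=O(T)$, that is,
$W\ge\log_2u-O(1)$.

The first part of Corollary~\ref{cor:blocks} is Theorem~\ref{thm:main}
with $\varepsilon=1/2$, applied to $p^n$, whose largest probability is
$p_{\max}^n$.

For the second part it is enough to treat, for each $\tau=1/j$, the
sources with $\min_ip_i\ge\tau$. Put $h=1+n\ln(1/\tau)$ and
$\delta=(2nT)^{-M\pi(T)}$, where $M$ will be chosen in terms of $m$ and
$\tau$. The logarithm of the probability of a block is
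$g(p)=\sum_ik_i\ln p_i$, for one of at most $(n+1)^m$ vectors of counts
$(k_i)$.

Choose a letter with $k_i\ge1$, and move probability between it and one
other letter. Along any such line, $g''\le-1$. So $g$ lies within
$\delta$ of a given value on a set of parameters of measure at most
$4\sqrt\delta$. By Fubini's theorem and (\ref{eq:count}), the sources
for which $|g(p)-\ln q|\le\delta$ for some counts and some
$q\in\mathcal P_h$ have measure
\begin{equation*}
O\left((n+1)^m\left(2T^2h\right)^{\pi(T)}\sqrt\delta\right).
\end{equation*}
For large $M$ this is summable over all pairs $(n,W)$.

By the Borel--Cantelli lemma, almost every $p$ lies outside these sets
for all but finitely many pairs. Products smaller than $e^{-h}$ are
below every block probability by a factor of at least $e$. Hence, apart
from the exceptional pairs, every cascade gives every block a
probability whose logarithm is in error by at least $\delta$. By
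(\ref{eq:hellinger}),
\begin{equation*}
R_W(p^n)\ge\left(1-e^{-\delta/2}\right)^2\ge\delta^2/9\,.
\end{equation*}
For almost every $p$ the number $p_1$ is transcendental. The exceptional
pairs then have positive redundancy, and play no role for small $R$.

Thus $R\ge\delta^2/(9n)$. If $n\le u^b$ and $T\le u$, this gives
$u=O(\pi(T)\ln u)$, and we conclude as before. \qed

\end{document}
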